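# On the Optimality Gap of Invertible Residual Filters for Attack Detection using the Lifted System Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** For lifted cyber-physical systems with bounded noise, Sun, Cho and Hwang proposed to detect attacks by thresholding the output of a stable filter with a stable inverse. The filter is chosen to minimize the peak impact of undetected attacks, with no false alarms. We study how much an arbitrary monitor without false alarms can improve on the optimum of this design. We construct single-sensor deadbeat plants with $n$ states on which the improvement is a factor of order $n$, whatever the order of the filter. Conversely, consider a stable plant with a detectable attack and $r$ safety variables. The improvement is $O(rn)$ if the attack channel has full row rank. It is also $O(rn)$ if there are more than $r$ outputs and the noise channel has full row rank on the unit circle. For one safety variable and such noise, the worst-case factor is therefore $\Theta(n)$, and we show that it is exactly one when the attack channel lacks full row rank. The main tool is an order-sharp bound on the peak gains of the two factors of a rational transfer matrix.

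## 1 Introduction

A monitor for a cyber-physical system (CPS) must tolerate noise, and an attacker can hide within that tolerance. Whether the resulting damage is bounded was characterized by Sui et al. [1]. Sun, Cho and Hwang [2] extended the characterization to lifted models of multi-rate systems with a separate safety output. They also posed a quantitative problem [2, Remark 5]: choose a stable, stably invertible residual filter and a threshold that minimize the worst undetected impact without false alarms. They showed that the problem is feasible, but did not compare its value with that of other monitors.

Related designs tune a detector of fixed structure. The output-to-output gain [3] measures impact and stealthiness by energy. Closer to our setting, Stafström et al. [4] bound the attacked estimation error by an expression containing a product of two peak-to-peak gains, and tune an observer through an $H_\infty$ surrogate. In fault detection with energy-bounded noise, inverting the co-outer factor of the noise channel is optimal for a family of criteria [5]. That filter is stably invertible, which makes the restriction in [2] look harmless. To our knowledge, the published literature does not determine what it costs in peak impact.

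In this paper, we show that the cost can grow linearly with the state dimension $n$, even when all poles are at the origin (Theorem 1). For detectable attacks on stable plants, we prove an $O(rn)$ upper bound in the two cases stated in the abstract (Theorem 2). Its constant does not depend on the locations of poles and zeros or on the number of sensors. For one safety variable and regular noise, a single parity relation unaffected by the attack removes the cost entirely (Theorem 3).

The proofs draw on several classical ideas:

- The duality step is that of optimal recovery [6].
- Random zeros were used to force large coefficient sums in [7]. Our lower bound instead counts pairs of factors, using an entropy estimate for $\ell_1$ balls of the type in [8].
- The upper bound starts from the balanced factorization of Riesz and Sarason [9], and uses dyadic Hankel estimates in the spirit of Peller [10].

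Known inequalities bound the $\ell_1$ norm of one rational function by its $H_\infty$ norm [11], or by its $H_2$ norm with a constant depending on the poles [12]. Applying the former to each of two factors loses $n^2$. Proposition 2 bounds the product with a loss of only $n$.

Section 2 states the problem, and Section 3 collects the lemmas. Sections 4 and 5 give the lower and upper bounds. Section 6 works out a three-state example, and Section 7 concludes.

## 2 Problem Formulation

### 2.1 Lifted System Model

As in [2], for a fixed attack mode the deviation from nominal behavior obeys

$$
\begin{aligned}
x_{k+1}&=Ax_k+B^aa_k+B^ww_k,\qquad x_0=0,\\
y_k&=Cx_k+D^aa_k+D^ww_k,\\
z_k&=Ex_k+F^aa_k+F^ww_k.
\end{aligned}\tag{1}
$$

Here $x_k\in\mathbb R^n$, the measurement is $y_k\in\mathbb R^p$, and the safety output is $z_k\in\mathbb R^r$. Throughout, $A$ is Schur stable. The attack $a$ is arbitrary. The noise satisfies $\|w\|_\infty:=\sup_k|w_k|\le1$, where $|\cdot|$ is the Euclidean norm. With $\lambda$ denoting the unit delay, we write

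$$y=G_aa+G_ww,\qquad z=T_aa+T_ww.$$

Let $\mathcal R$ be the ring of real rational functions without poles in $|\lambda|\le1$. It is a principal ideal domain, so Smith forms exist over it [13]. A square matrix $H$ is *bistable* if $H$ and $H^{-1}$ are over $\mathcal R$.

Let $\mathcal W$ be the algebra of two-sided series $\sum_{k\in\mathbb Z}M_k\lambda^k$ with real summable coefficients. The peak-to-peak gain of a matrix over $\mathcal W$ is

$$\|M\|=\max_{|c|=1}\sum_k|c'M_k|.$$

The spectral, Frobenius and nuclear norms of a constant matrix are $|\cdot|$, $|\cdot|_F$ and $|\cdot|_*$, and $\|M\|_*=\sum_k|M_k|_*$. We write $M^*$ for the conjugate transpose on the unit circle and $\int$ for the mean over that circle. The symbol $\lesssim$ hides only absolute constants.

### 2.2 Residual Design and Its Benchmark

By linearity, the attack is *detectable* in the sense of [2] if and only if $\|T_aa\|_\infty\le c\|G_aa\|_\infty$ for some $c$ and all $a$. The noise is *regular* if $G_w$ has full row rank at every point of the unit circle.

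Let $\rho$ be the normal rank of $G_a$. We call $\sigma=p-\rho$ the *redundancy*. It counts the independent parity relations that the attack cannot affect.

**Definition 1 (Value of the residual design).** Set

$$
\begin{aligned}
\delta(H,\epsilon)&=\sup\{\|z\|_\infty:\ \|w\|_\infty\le1,\ \|Hy\|_\infty\le\epsilon\},\\
\delta_{\rm res}&=\inf\{\delta(H,\epsilon):\ H\text{ bistable},\ \epsilon>\|HG_w\|\}.
\end{aligned}
$$

This is the value of the problem in [2, Remark 5]. The strict inequalities used there give the same infimum, since scaling $(a,w)$ shows that $\delta(H,t\epsilon)\le t\,\delta(H,\epsilon)$ for $t\ge1$.

**Definition 2 (Unavoidable impact).** Set

$$\delta_*=\sup\{\|z\|_\infty:\ \|w\|_\infty\le1,\ y=G_w\hat w\text{ for some }\|\hat w\|_\infty\le1\}.$$

In words, $\delta_*$ is the largest impact of an attack whose output could have come from noise alone. Every monitor without false alarms, linear or not, is silent on these outputs. By compactness, the monitor that raises an alarm once no admissible noise explains $y_0,\dots,y_k$ is silent on no others. Thus $\delta_*$ is the optimum over all such monitors, and

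$$\|T_w\|\le\delta_*\le\delta_{\rm res}.$$

## 3 Preliminaries

The first lemma separates the attacked outputs from the parity relations. Let $E_\rho=[I_\rho\ \ 0]'\in\mathbb R^{p\times\rho}$.

**Lemma 1.** *If the attack is detectable, there are a bistable $U$, a matrix $\tilde G_a$ over $\mathcal R$ of full normal row rank $\rho$, and a rational matrix $h$ such that*

$$UG_a=E_\rho\tilde G_a,\qquad T_a=h\tilde G_a,\tag{2}$$

*and $\lambda^dh$ is over $\mathcal R$ for some $d\ge0$. If $\sigma=0$, one can take $U=I$.*

*Proof.* See Appendix A. ∎

Replacing $y$ by $Uy$ preserves $\delta_{\rm res}$, $\delta_*$, $T_a$ and regularity. We make this replacement whenever we use $h$. It may increase the order of $G_a$ and $G_w$, but when $\sigma>0$ we use only the order of $T_a$.

**Lemma 2.** *Suppose the attack is detectable.*

*(i) If $H$ is bistable, $u$ is over $\mathcal W$, and $uHE_\rho=h$, then*

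$$\delta_{\rm res}\le\|u\|\,\|HG_w\|+\|T_w-uHG_w\|.$$

*(ii) If $\sigma=0$ or the noise is regular, then for every unit vector $c\in\mathbb R^r$,*

$$\inf_{\phi\in\mathcal W^{1\times\sigma}}\Big(\|[c'h\ \ \phi]G_w\|+\|c'T_w-[c'h\ \ \phi]G_w\|\Big)\le\delta_*.$$

*Proof.* See Appendix A. ∎

The next two lemmas are standard. The second is a two-sided form of the Boyd–Doyle inequality [11]. Appendix B gives short proofs.

**Lemma 3.** *Let $q<p$.*

*(i) If $M\in\mathcal R^{q\times p}$ has full row rank throughout $|\lambda|\le1$, there is an $M_\perp$ such that $H_t=\begin{bmatrix}M\\tM_\perp\end{bmatrix}$ is bistable for all $t\neq0$.*

*(ii) The matrices $\lambda^{-d}M$, with $d\ge0$ and $M$ as in (i), are dense in $\mathcal W^{q\times p}$.*

**Lemma 4.** *A real rational matrix of McMillan degree $N$ that is a contraction on the unit circle has peak-to-peak gain at most $2N+1$.*

## 4 Lower Bounds

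We consider plants in which all sensors can be spoofed and the safety variable responds to the falsified measurement:

$$y=a+Gw,\qquad z=\lambda\Psi y,\tag{3}$$

with $G$ and $\Psi$ over $\mathcal R$. The attack is detectable. Since the attacker can produce any $y$,

$$\delta_*=\|\Psi G\|,\qquad \delta_{\rm res}=\inf_{H\text{ bistable}}\|\Psi H^{-1}\|\,\|HG\|.\tag{4}$$

Here $\delta_*$ is attained by raising an alarm when $|(\Psi y)_k|>\|\Psi G\|$. The better monitor in this section is therefore a stable linear filter, which lacks only a stable inverse.

### 4.1 Deadbeat Plants

Fix $m\ge1$ and let $f(\lambda)=\lambda^{2m}+e^{-4}$. Its roots in the upper half-plane are

$$\zeta_j=\exp\frac{-4+i\pi(2j-1)}{2m},\qquad j=1,\dots,m.$$

For $S\subset\{1,\dots,m\}$, put

$$\Psi_S=\prod_{j\in S}(\lambda-\zeta_j)(\lambda-\bar\zeta_j),\qquad G_S=f/\Psi_S.\tag{5}$$

A cascade of shift registers realizes (3) with $n=2m+1$ states and nilpotent $A$. All input and output signals are scalar, and the noise is regular.

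**Theorem 1.** *Every plant (3), (5) has $\delta_*=1+e^{-4}$. There is an absolute constant $\kappa>0$ such that, for every $m\ge1$ and all but at most a fraction $e^{-m/5}$ of the sets $S$,*

$$\delta_{\rm res}\ge\kappa m.$$

*Proof.* The proof is given in Appendix C. ∎

The reason is that a bistable filter cannot move a zero in the disc from one factor in (4) to the other. The pair of factors therefore encodes $S$, and most of this information survives coarse rounding of their coefficients. Two sequences of $\ell_1$ norm $o(\sqrt m)$ cannot carry that much information.

### 4.2 An Explicit Family

The constant $\kappa$ is small. Allowing slow poles gives an explicit family with a much better constant.

**Proposition 1.** *For every $p\ge1$ and odd $n\ge3$, there is a plant (3) with $n$ states, $p$ sensors, $r=1$ and regular noise for which $\delta_{\rm res}>\frac{n}{2p}\,\delta_*$.*

*Proof.* We use the familiar all-pass with widely separated poles, for which Lemma 4 is nearly tight. Write $n=2m+1$. For $L>0$, set

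$$\alpha_j=\tanh((2j-1)L),\qquad s_j=\tanh(2jL),\qquad \Theta=\prod_{j=1}^m\frac{\alpha_j-\lambda}{1-\alpha_j\lambda}.$$

Then $0=s_0<\alpha_1<s_1<\dots<\alpha_m<s_m$. The subtraction formula for $\tanh$ gives $|\Theta(s_j)|\ge\theta:=\tanh^mL$.

Take $G=\operatorname{diag}(\Theta,I_{p-1})$ and $\Psi=\Theta e_1'$. By Lemma 4, $\delta_*=\|\Theta^2\|\le2n-1$.

For a vector power series $g$, the sum $\sum_k|g_k|$ is at least $|g(0)|$ plus the variation of $g$ on $[0,1]$. If $g$ vanishes at every $\alpha_j$, this gives

$$\sum_k|g_k|\ge2\sum_{j=0}^{m-1}|g(s_j)|+|g(s_m)|.\tag{6}$$

Apply (6) to $u=\Theta e_1'H^{-1}$ and $v=\Theta He_1$. Since $uv=\Theta^2$, we have $|u(s_j)||v(s_j)|\ge\theta^2$. Cauchy–Schwarz yields $(\sum|u_k|)(\sum|v_k|)\ge\theta^2n^2$.

Also $\|\Psi H^{-1}\|=\sum|u_k|$ and $\|HG\|\ge p^{-1}\sum|v_k|$. Hence $\delta_{\rm res}/\delta_*\ge\theta^2n^2/(p(2n-1))$, which exceeds $n/(2p)$ for large $L$. ∎

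## 5 Upper Bounds

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Suppose the attack on (1) is detectable and that either*

*(i) $\sigma=0$, or*

*(ii) $r<p$ and the noise is regular.*

*Then $\delta_{\rm res}\le c_0\,r\,(n+1)\,\delta_*$.*

The two cases use different constructions.

### 5.1 Plants without Redundancy

The main step is a factorization result.

**Proposition 2.** *Let $X$ and $Y$ be matrices over $\mathcal R$, with $p$ columns and $p$ rows respectively, both of rank $p$ on the unit circle. Suppose that all entries of $f=XY$ have the form $P/Q$ with $\deg P<N$, where the common real denominator $Q$ has degree at most $N$ and no zeros in $|\lambda|\le1$. Then some bistable $H$ satisfies*

$$\|XH^{-1}\|\,\|HY\|\lesssim N\,\|f\|_*.$$

*Proof.* See Appendix D. ∎

By Theorem 1, the factor $N$ has the optimal order even for scalar polynomials.

*Proof of Theorem 2(i).* Let $\chi=\det(I-\lambda A)$. By the Schur complement formula, every minor of the transfer matrix of (1) is $P/\chi$ with $\deg P\le n$.

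Choose $p$ independent columns of $G_a$ and solve $hG_a=T_a$ by Cramer's rule. The entries of $h$ are then ratios of polynomials of degree at most $n$, with a common denominator. By Lemma 1, the nonzero roots of this denominator in the closed disc cancel in every entry. So, for some $d$, the entries of $\lambda^dh$ are $P/Q_s$, where both degrees are at most $n$ and $Q_s$ has no zeros in the closed disc.

For $\eta>0$, apply Proposition 2 with $Q=Q_s\chi$, $N=2n+1$ and

$$X=\begin{bmatrix}\lambda^dh\\ \eta I\end{bmatrix},\qquad Y=[G_w\ \ \eta I].$$

The nuclear norm is at most the sum of the row norms, so $\|XY\|_*\le r\|hG_w\|+O(\eta)$. Use Lemma 2(i) with $u=hH^{-1}$ and let $\eta\to0$:

$$\delta_{\rm res}\lesssim r(n+1)\|hG_w\|+\|T_w-hG_w\|.$$

Both norms on the right are at most $\delta_*$ by Lemma 2(ii). ∎

### 5.2 Plants with Redundancy

When $\sigma>0$ and $r<p$, one row of the filter can be reserved for making it bistable. The remaining obstacle is that $h$ may lose rank on the unit circle.

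**Lemma 5.** *Suppose the attack is detectable, $h\ne0$ and $q\ge\max(r,\rho)$. Let $g$ be $h$ padded with zero rows to have $q$ rows. There are matrices $\hat g$ over $\mathcal W$, arbitrarily close to $g$ and of full column rank on the unit circle, such that $u^0\hat g=g$ for some $u^0$ over $\mathcal W$ with $\|u^0\|\le28n+1$.*

*Proof.* See Appendix E. ∎

*Proof of Theorem 2(ii).* We may assume $\sigma>0$. If $h=0$, then $z=T_ww$ and $\delta_{\rm res}=\delta_*$. Otherwise let $q=p-1$ and $\eta>0$.

Apply Lemma 2(ii) to each coordinate vector, and stack and pad the resulting rows. This gives $\phi$ with $\|[g\ \ \phi]G_w\|<\sqrt r\,\delta_*+\eta$. Choose $\hat g$ and $u^0$ from Lemma 5 so that the same inequality holds with $\hat g$ in place of $g$.

By Lemma 3, approximate $[\hat g\ \ \phi]$ by $\lambda^{-d}M$ and complete $M$ to $H_t$. Put $\tilde g=\lambda^{-d}ME_\rho$. By Wiener's lemma, $\tilde g^\dagger=(\tilde g^*\tilde g)^{-1}\tilde g^*$ exists and stays bounded in $\mathcal W$ as $\tilde g\to\hat g$. The matrix

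$$u=\lambda^{-d}\,[I_r\ \ 0]\,u^0\big(I+(\hat g-\tilde g)\tilde g^\dagger\big)[I_q\ \ 0]$$

satisfies $uH_tE_\rho=h$. Lemma 2(i) gives $\delta_{\rm res}\le2\|u\|\|H_tG_w\|+\|T_w\|$. Let $t$, the approximation error and $\eta$ tend to zero, in this order. Then

$$\delta_{\rm res}\le\big(2\sqrt r\,(28n+1)+1\big)\delta_*.\qquad∎$$

For one safety variable, redundancy gives exact optimality.

**Theorem 3.** *If the attack is detectable, the noise is regular, $r=1$ and $\sigma\ge1$, then $\delta_{\rm res}=\delta_*$.*

*Proof.* As above, assume $h\neq0$. Take a Laurent polynomial $\phi$ that nearly attains the infimum in Lemma 2(ii), and choose $d$ so that $M=\lambda^d[h\ \ \phi]$ is over $\mathcal R$.

The row $\lambda^dh$ vanishes at finitely many points of the closed disc. After adding an arbitrarily small constant to one entry of $\lambda^d\phi$, the row $M$ vanishes at none of them. Complete $M$ to $H_t$ and take $u=\lambda^{-d}e_1'$. As $t\to0$, the bound in Lemma 2(i) tends to the expression in Lemma 2(ii). ∎

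**Corollary 1.** *Let $\Gamma(n)$ be the least constant such that $\delta_{\rm res}\le\Gamma(n)\delta_*$ for all plants (1) with at most $n$ states, a detectable attack, regular noise and $r=1$. Then*

$$\frac{n-1}2\le\Gamma(n)\le c_0(n+1).$$

*The order remains $\Theta(n)$ for single-sensor plants with nilpotent $A$.*

*Proof.* Combine Theorems 1, 2(i) and 3 with Proposition 1. ∎

**Remark 1.** Regularity cannot simply be dropped when $\sigma>0$. Consider the one-state plant $y=((1-\lambda)a,\ a+w)'$, $z=\lambda a$. The attack is detectable and $\delta_*=0$. However, take $w=0$ and let $a$ rise slowly from $0$ to $1$. For each fixed $H$, we have $\|Hy\|_\infty\le\|HG_w\|+o(1)$ as the slope tends to zero. Hence $\delta_{\rm res}\ge1$.

## 6 An Illustrative Example

Take (3) with $G=\Psi=\Theta=(\alpha-\lambda)/(1-\alpha\lambda)$ and $\alpha=0.9$. The plant has three states.

Applying (6) with $s_0=0$ and $s_1=1$, followed by Cauchy–Schwarz, gives $\delta_{\rm res}\ge(1+2\alpha)^2$. Since $\|\Theta\|=1+2\alpha$, the filter $H=1$ attains this value in (4). The coefficients of $\Theta^2$ are $\alpha^2$ and

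$$(1-\alpha^2)\alpha^{k-2}\big[(k-1)(1-\alpha^2)-2\alpha^2\big],\qquad k\ge1.$$

Therefore

$$\delta_{\rm res}=7.84,\qquad \delta_*=\|\Theta^2\|\approx3.56.$$

No bistable filter improves on the raw measurement, yet the filter $\Theta^2$ more than halves the impact.

Now add a secure sensor $y^{(2)}=w^{(2)}$ that reports only a new noise component. The value $\delta_*$ is unchanged, but $\sigma=1$. The filter

$$H=\begin{bmatrix}\Theta^2&t\\t&0\end{bmatrix}$$

has determinant $-t^2$ and is bistable. A threshold $\epsilon=\delta_*+O(t)$ avoids false alarms and guarantees $\|z\|_\infty\le\epsilon+t$ for undetected attacks. The gap closes as $t\downarrow0$, in agreement with Theorem 3, although the new sensor does not measure the plant.

## 7 Conclusion

We have compared the residual design of [2] with the best monitor that has no false alarms. For detectable attacks, regular noise and one safety variable, the design can be improved by a factor of order $n$ and no more, and it cannot be improved when there is redundancy. For $r$ safety variables, the factor is $O(rn)$ under either hypothesis of Theorem 2.

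We have not settled the case $r\ge p$ with $0<\sigma<p$, or the optimal dependence on $r$. As in [2], neither the filter order nor the time to detection is constrained.

## References

[1] T. Sui, Y. Mo, D. Marelli, X. Sun, M. Fu. The vulnerability of cyber-physical system under stealthy attacks. *IEEE Trans. Automat. Control* 66, 2021. arXiv:2002.01557.

[2] D. Sun, M. Cho, I. Hwang. On attack detection and identification for the cyber-physical system using lifted system model. arXiv:2212.04396, 2022.

[3] A. Teixeira, H. Sandberg, K. H. Johansson. Strategic stealthy attacks: the output-to-output $\ell_2$-gain. *IEEE Conf. Decision and Control*, 2015.

[4] A. Stafström, D. Arnström, A. Miksits, D. Umsonst. Peak bounds for the estimation error under sensor attacks. arXiv:2602.04568, 2026.

[5] S. X. Ding, T. Jeinsch, P. M. Frank, E. L. Ding. A unified approach to the optimization of fault detection systems. *Int. J. Adapt. Control Signal Process.* 14, 2000.

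[6] C. A. Micchelli, T. J. Rivlin. A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*, Plenum, 1977.

[7] E. Gluskin, M. Meyer, A. Pajor. Zeros of analytic functions and norms of inverse matrices. *Israel J. Math.* 87, 1994.

[8] C. Schütt. Entropy numbers of diagonal operators between symmetric Banach spaces. *J. Approx. Theory* 40, 1984.

[9] D. Sarason. Generalized interpolation in $H^\infty$. *Trans. Amer. Math. Soc.* 127, 1967.

[10] V. V. Peller. *Hankel Operators and Their Applications*. Springer, 2003.

[11] S. Boyd, J. Doyle. Comparison of peak and RMS gains for discrete-time systems. *Systems Control Lett.* 9, 1987.

[12] B. Auxemery, A. Borichev, R. Zarouf. Asymptotic sharpness of a Nikolskii type inequality for rational functions in the Wiener algebra. arXiv:2603.03908, 2026.

[13] M. Vidyasagar. *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.

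[14] K. Clancey, I. Gohberg. *Factorization of Matrix Functions and Singular Integral Operators*. Birkhäuser, 1981.

[15] R. A. DeVore, G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

## Appendix A

*Proof of Lemma 1.* Take a Smith form $UG_aW=\operatorname{diag}(d_1,\dots,d_\rho,0)$ with $U,W$ bistable. Let $t_i$ be the $i$th column of $T_aW$. For a scalar sequence $\xi$ and $w=0$, the attack $a=We_i\xi$ gives $z=t_i\xi$.

If $i>\rho$, then $y=0$, so detectability forces $t_i=0$.

If $i\le\rho$, then $Uy=e_id_i\xi$. Choose $d$ so that every $\lambda^d/d_i$ is a power series, and take $\xi=\lambda^d\hat\xi/d_i$ with $\hat\xi$ bounded. Detectability shows that $\lambda^dt_i/d_i$ has finite peak-to-peak gain, so it is over $\mathcal R$.

Now (2) holds with $h=[t_1/d_1\ \cdots\ t_\rho/d_\rho]$ and $\tilde G_a=E_\rho'UG_a$. If $\sigma=0$, absorb $U$ into $h$. ∎

*Proof of Lemma 2(i).* If $Hy$ and $w$ are bounded, so are $y$ and $s=\tilde G_aa$. Hence $T_aa=hs=uHE_\rho s=uH(y-G_ww)$. It follows that $z=uHy+(T_w-uHG_w)w$, which gives the bound.

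*Proof of Lemma 2(ii).* Let $\mu$ be the infimum, let $F=[c'h\ \ 0]G_w$, and let $\tilde G_w$ consist of the last $\sigma$ rows of $G_w$. Then $\mu$ is the $\ell_1$ distance from $(F,\ c'T_w-F)$ to the subspace $\{(\phi\tilde G_w,-\phi\tilde G_w)\}$. By Hahn–Banach, there are two-sided sequences $w,\hat w$ in the unit ball with

$$\tilde G_w(\hat w-w)=0,\qquad \mu=\big(F(\hat w-w)+c'T_ww\big)_0.$$

We convert them into signals that start from rest. Write $\tilde G_w=[\Delta\ \ 0]W$ with $W$ bistable and $\Delta$ square. By regularity, $\Delta$ is invertible over $\mathcal W$. Thus $\hat w-w=R\xi$, where $\xi$ is bounded, $R$ consists of the last columns of $W^{-1}$, and $\tilde G_wR=0$. If $\sigma=0$, take $R=I$.

Let $\beta_k=(1-|k|/L)_+$, and use pointwise products to define

$$w^L=\beta w,\qquad \hat w^L=\beta w+R(\beta\xi).$$

Both sequences vanish for $k\le-L$, and

$$\|\hat w^L-\beta\hat w\|_\infty\le L^{-1}\|\xi\|_\infty\sum_kk|R_k|\to0.$$

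Moreover, $\tilde G_w(\hat w^L-w^L)=0$, and $\tilde G_a$ has a rational right inverse. After a sufficient common delay, there is therefore an attack with $G_aa=G_w(\hat w^L-w^L)$. With noise $w^L$, it gives

$$y=G_w\hat w^L,\qquad c'z=F(\hat w^L-w^L)+c'T_ww^L.$$

At the delayed origin, $c'z\to\mu$ by dominated convergence. Both noises have norm at most $1+o(1)$, so rescaling gives $\mu\le\delta_*$. ∎

## Appendix B

*Proof of Lemma 3.* For (i), the Smith form gives $M=[\Delta\ \ 0]W$ with $\Delta,W$ bistable. Take $M_\perp=[0\ \ I]W$.

For (ii), truncate and delay the given matrix to obtain a polynomial $M$. Consider $M+X_0+\lambda X_1$ with real $X_0,X_1$. For fixed real $\lambda$, rank deficiency has codimension at least two in $(X_0,X_1)$. For fixed nonreal $\lambda$, it has real codimension at least four. The pairs that fail at some $\lambda$ thus form a semialgebraic set of positive codimension, and arbitrarily small pairs avoid it. ∎

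*Proof of Lemma 4.* The block Hankel matrices $[M_{i+j+1}]_{i,j\ge0}$ and $[M_{-i-j-1}]_{i,j\ge0}$ are contractions whose ranks sum to $N$. The nuclear norm of each bounds the sum of the norms of its diagonal blocks, and likewise of its first superdiagonal blocks. Hence $\sum_{k\ne0}|M_k|\le2N$. Also $|M_0|\le1$. ∎

## Appendix C

We prove Theorem 1. The value of $\delta_*$ follows from (4).

**Step 1: different splittings give separated factors.** Let $u=\Psi_S/H$ and $v=HG_S$. Define $\tilde u,\tilde v$ in the same way from another set $\tilde S$ and another bistable filter. Then $uv=\tilde u\tilde v=f$.

Consider the contour $\mathcal C_j=\{\zeta_je^{s/(2m)}:|s|=1\}$. It encloses no root of $f$ other than $\zeta_j$. On it,

$$|f|=e^{-4}|1-e^s|\ge e^{-4}(3-e)>\gamma^2,\qquad \gamma:=e^{-2}/2.$$

At each point of $\mathcal C_j$, therefore, $|u|>\gamma$ or $|v|>\gamma$.

Suppose $|u-\tilde u|<\gamma$ and $|v-\tilde v|<\gamma$ on $\mathcal C_j$. Then at each point one of $\tilde u/u$ and $\tilde v/v$ has positive real part. They are reciprocals, so both do. By the argument principle, $u$ and $\tilde u$ have equally many zeros inside $\mathcal C_j$, and so $j\notin S\triangle\tilde S$.

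In the coordinate $2m\log\lambda$, the discs of radius $2$ about the points $-4+i\pi(2j-1)$ are disjoint and lie in $[-6,-2]\times[0,4\pi m]$. The area mean-value inequality on unit discs and Parseval's identity give, for $g\in\mathcal R$,

$$\sum_j\max_{\mathcal C_j}|g|^2\le\frac1\pi\cdot4\cdot4\pi m\sum_kg_k^2e^{-2k/m}.$$

Let $\xi=(u_ke^{-k/m},\,v_ke^{-k/m})_{k\ge0}\in\ell_2$, and define $\tilde\xi$ similarly. Applying the last inequality to $u-\tilde u$ and $v-\tilde v$ yields

$$|S\triangle\tilde S|\le c_1m\,|\xi-\tilde\xi|^2,\qquad c_1=16/\gamma^2.\tag{7}$$

**Step 2: rounding.** Put $\kappa=1/(16000c_1)$ and $K=\sqrt{\kappa m}$. Call $S$ *exceptional* if $\delta_{\rm res}<\kappa m$. For each exceptional set, choose $H$ and scale it so that $\|u\|=\|v\|\le K$.

Round each coordinate of $\xi$ toward zero to a multiple of $\tau=1/(80c_1K)$. Write the result as $\tau(\nu_k,\hat\nu_k)_{k\ge0}$. The squared rounding error is at most $\tau(\|u\|+\|v\|)\le2K\tau$.

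Two exceptional sets with the same rounded vector thus have $|\xi-\tilde\xi|^2\le8K\tau$. By (7), they differ in at most $m/10$ elements.

**Step 3: counting.** The integers $\nu_k,\hat\nu_k$ satisfy

$$\sum_k(|\nu_k|+|\hat\nu_k|)e^{k/m}\le2K/\tau=m/100.$$

The number of such sequences is at most

$$
e^{6m/100}\prod_{k\ge0}\Big(\sum_{l\in\mathbb Z}e^{-6|l|e^{k/m}}\Big)^2
\le\exp\Big(\frac{6m}{100}+6\sum_{k\ge0}e^{-6(1+k/m)}\Big)\le e^{m/10}.
$$

Here we used $\sum_le^{-|l|t}\le1+3e^{-t}$ for $t\ge6$, and $\sum_ke^{-6k/m}\le2m$.

By Hoeffding's inequality, a Hamming ball of radius $m/10$ contains at most $2^me^{-0.32m}$ sets. Hence at most $2^me^{-m/5}$ sets are exceptional. ∎

## Appendix D

We prove Proposition 2.

**Step 1: balanced factors.** On the unit circle, let $V=YY^*$ and

$$\Omega=V^{-1/2}\big(V^{1/2}X^*XV^{1/2}\big)^{1/2}V^{-1/2}.$$

This function is smooth and positive definite, has real Fourier coefficients, and satisfies $\Omega V\Omega=X^*X$.

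Every matrix over $\mathcal W$ that is positive definite on the circle factors as $H^*H$, with $H$ and $H^{-1}$ causal and summable [14]. Uniqueness under the normalization $H(0)>0$ makes the coefficients real. Factor $\Omega$ in this way and set $u=XH^{-1}$, $v=HY$. Then

$$uv=f,\qquad u^*u=vv^*.$$

Long truncations of $H$ are bistable and approximate both $\|u\|$ and $\|v\|$. It therefore suffices to show that $\|u\|,\|v\|\lesssim\sqrt{N\|f\|_*}$.

**Step 2: the tails of the factors.** The matrix $s=u(u^*u)^{-1}v$ is a partial isometry, and

$$\operatorname{tr}(s^*f)=|u|_F^2=|v|_F^2.$$

In particular, $|u_0|_F^2\le\int|f|_*\le\|f\|_*$.

For $K\ge1$, take a Jackson kernel $J_K$ [15]. This is an even nonnegative trigonometric polynomial of degree less than $K$, with mean one and second moment $O(K^{-2})$. Then $\psi=J_K*s$ is a contraction, and $\psi v^*$ has no Fourier coefficient of index $K$ or more. Consequently,

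$$
\begin{aligned}
\sum_{k\ge K}|u_k|_F^2
&\le\int|u-\psi v^*|_F^2
\le2\operatorname{Re}\int\operatorname{tr}\big((s-\psi)^*f\big)\\
&=2\operatorname{Re}\int\operatorname{tr}\big(s^*(f-J_K*f)\big)
\le2\int|f-J_K*f|_*.
\end{aligned}
$$

Using $v-u^*\psi$ gives the same bound for $v$. Cauchy–Schwarz on dyadic blocks now yields

$$\|u\|,\|v\|\le\|f\|_*^{1/2}+\sum_{j\ge0}\Big(2^{j+1}\int|f-J_{2^j}*f|_*\Big)^{1/2}.\tag{8}$$

**Step 3: a dyadic decomposition.** For $i\ge0$ and $L=2^i$, let $W_i$ vanish outside $(2L,8L)$, equal one at $4L$, and be linear on $[2L,4L]$ and $[4L,8L]$. Put $f^{(i)}=\sum_kW_i(k)f_k\lambda^k$. The remainder $f^{(-1)}=f-\sum_{i\ge0}f^{(i)}$ has degree at most three, and $\int|f^{(-1)}|_*\le\|f\|_*$.

Bernstein's inequality holds for the norm $\int|\cdot|_*$, by Riesz's interpolation formula [15]. Together with Taylor's formula and the evenness of the kernel, it gives

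$$\int|f^{(i)}-J_{2^j}*f^{(i)}|_*\lesssim\min(1,4^{i-j})\int|f^{(i)}|_*.$$

Insert this in (8), use subadditivity of the square root, and sum over $j$. It remains to prove

$$\sum_{i\ge0}\Big(2^i\int|f^{(i)}|_*\Big)^{1/2}\lesssim\sqrt{N\|f\|_*}.\tag{9}$$

**Step 4: distributing the degree over time scales.** Let $b=\lambda^NQ(1/\lambda)/Q(\lambda)$, a Blaschke product of degree $N$. The space $\{P/Q:\deg P<N\}$ equals $H_2\ominus bH_2$ and is invariant under the backward shift.

On coefficient sequences, the orthogonal projector onto this space is $\Pi=I-\mathsf B\mathsf B'$, where $\mathsf B$ is the lower triangular Toeplitz isometry with symbol $b$. Since $\Pi_{ll}=\sum_{k>l}b_k^2$,

$$\sum_{l,m}\Pi_{lm}^2=\operatorname{tr}\Pi=\sum_kk\,b_k^2=N.$$

Define

$$\tau_l=\sum_m\Pi_{lm}^2\max\Big(\frac{l+1}{m+1},\frac{m+1}{l+1}\Big)^{1/2}.$$

We claim that

$$\sum_l\tau_l\lesssim N.\tag{10}$$

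Let $\mathsf P_i$ project onto the indices with $2^i\le l+1<2^{i+1}$. The blocks $\mathsf P_j\Pi\mathsf P_i$ with $|i-j|\le1$ contribute at most $2N$.

For $j\ge i+2$, triangularity gives $\mathsf P_j\Pi\mathsf P_i=-\mathsf P_j\mathsf B\mathsf P_{\le i}\mathsf B'\mathsf P_i$. Hence

$$|\mathsf P_j\Pi\mathsf P_i|_F^2\le|\mathsf P_j\mathsf B\mathsf P_{\le i}|_F^2\le2^{i-j+2}\sum_{2^{j-1}\le k<2^{j+1}}k\,b_k^2.$$

The weight on this block is at most $2^{(j-i+1)/2}$. Summing over $i$, then over $j$, and using symmetry proves (10).

**Step 5: proof of (9).** Fix $L=2^i$ and let $\Lambda_c(k)=(1-|k-cL|/L)_+$. Then

$$W_i=\sum_{c=3}^7W_i(cL)\Lambda_c,\qquad \Lambda_c=L^{-1}\,\mathbf 1_I*\mathbf 1_{I_c},$$

where the integer intervals $I=[L,2L-1]$ and $I_c=[(c-2)L+1,(c-1)L]$ lie in $[L,6L]$.

For $|\lambda|=1$, put $\xi_l=\lambda^l\mathbf 1_I(l)$ and $\eta_m=\lambda^m\mathbf 1_{I_c}(m)$. For each entry of $f$, all rows and columns of its Hankel matrix lie in the range of the real symmetric matrix $\Pi$. Thus

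$$L\sum_k\Lambda_c(k)f_k\lambda^k=\sum_{l,m}f_{l+m}\,\xi_l\eta_m=\sum_kf_k\sum_{l+m=k}(\Pi\xi)_l(\Pi\eta)_m.\tag{11}$$

Let $\mathsf D$ be diagonal with entries $\mathsf D_m=\min\big(\frac{m+1}L,\frac L{m+1}\big)^{1/4}$. If $l+m=k$, then $\mathsf D_l\mathsf D_m\le\mathsf D_{\max(l,m)}\le2\mathsf D_k$. By Cauchy–Schwarz, the nuclear norm of (11) is at most

$$2\mu_i\,|\mathsf D^{-1}\Pi\xi|\,|\mathsf D^{-1}\Pi\eta|,\qquad \mu_i:=\sum_k\mathsf D_k|f_k|_*.$$

Parseval's identity gives

$$\int|\mathsf D^{-1}\Pi\xi|^2=\sum_{l\in I}\sum_m\Pi_{lm}^2\mathsf D_m^{-2}\le\sqrt7\,n_i,\qquad n_i:=\sum_{l=L}^{6L}\tau_l,$$

and the same bound holds for $\eta$. Therefore $2^i\int|f^{(i)}|_*\lesssim\mu_in_i$.

For fixed $k$, the weights $\mathsf D_k$ decay geometrically in $|i-\log_2(k+1)|$, so $\sum_i\mu_i\lesssim\|f\|_*$. By (10), $\sum_in_i\lesssim N$. A final application of Cauchy–Schwarz proves (9). ∎

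## Appendix E

We prove Lemma 5. Let $k$ be the normal rank of $g$, which is also that of $T_a$. Let $\omega(g)$ count, with multiplicity, the common zeros on the unit circle of the $k\times k$ minors of $g$. Each minor of $T_a$ is $P/\det(I-\lambda A)$ with $\deg P\le n$. By (2) and Cauchy–Binet, $\omega(g)\le n$.

**Step 1: removing zeros from the circle.** Using the Smith form, write $g=LY$. Here $L$ has $k$ columns and full column rank on the circle, and neither factor has poles there.

Suppose $g$ loses rank at a point $\zeta$ of the circle. Choose a unit vector $\xi\in\operatorname{Im}L(\zeta)$ orthogonal to $\operatorname{Im}g(\zeta)$, taking it real if $\zeta=\pm1$. Set

$$Z(\lambda)=\frac{\zeta+\lambda}{\zeta-\lambda}\,\xi\xi^*+\frac{\bar\zeta+\lambda}{\bar\zeta-\lambda}\,\bar\xi\,\bar\xi^{\,*}.$$

This matrix is real rational, has degree at most two, and is skew-Hermitian on the circle. The poles at $\zeta$ and $\bar\zeta$ cancel in $Zg$. Hence $g^t=(I+tZ)g\to g$ in $\mathcal W$ as $t\downarrow0$, and $(I+tZ)^{-1}$ is a contraction on the circle.

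On the circle, the squared moduli of the $k\times k$ minors of $g^t$ sum to

$$\det\big(L^*(I+t^2Z^*Z)L\big)\det(YY^*).$$

The first factor is at least $\det(L^*L)>0$, and it tends to infinity at $\zeta$ because $\xi^*L(\zeta)\ne0$. Thus $\omega(g^t)<\omega(g)$.

After at most $n$ such steps, we obtain $\check g=Vg$ arbitrarily close to $g$ and of constant rank $k$ on the circle. The matrix $V^{-1}$ is a contraction of degree at most $2n$, and $\lambda^d\check g$ is over $\mathcal R$.

**Step 2: completing the rank.** Let $\Pi_0(\lambda)$ be the orthogonal projector onto $\operatorname{Im}\check g(\lambda)$. As a rational matrix, it equals $\Xi(\Xi^*\Xi)^{-1}\Xi^*$, where $\Xi$ consists of $k$ independent columns of $V\begin{bmatrix}T_a\\0\end{bmatrix}$. Since $\deg\Xi\le3n$, we have $\deg\Pi_0\le12n$.

Take a Smith form

$$\lambda^d\check g=[L_1\ \ L_2]\begin{bmatrix}\Delta&0\\0&0\end{bmatrix}\begin{bmatrix}R_1\\R_2\end{bmatrix}.$$

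The $k\times k$ block $\Delta$ is invertible on the circle. Since $q\ge\rho$, we can let $L_3$ consist of $\rho-k$ columns of $L_2$. For $t>0$, the matrix

$$\hat g=\check g+t(I-\Pi_0)L_3R_2$$

has full column rank on the circle, and it tends to $\check g$ as $t\downarrow0$.

Finally, $u^0=V^{-1}\Pi_0$ satisfies $u^0\hat g=g$. It is a contraction of degree at most $14n$, so Lemma 4 gives $\|u^0\|\le28n+1$. ∎
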